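# Finite Length without Łojasiewicz: Preconditioned Descent for Convex, Polyhedral DC and Trimmed Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence proofs for Difference of Convex Functions (DC) algorithms and other descent methods usually rest on the Łojasiewicz property, which fails even for some smooth convex functions. This paper replaces it with a geometric inequality. For any finite sequence in $\mathbb R^n$ with length $L$ and diameter $D$, the distances of the points from the convex hulls of their predecessors sum to at most $C_nL^{1-\alpha}D^{\alpha}$, where $\alpha=2^{1-n}$. The exponent is optimal.

We deduce that, for a closed convex function on $\mathbb R^n$ with a minimiser, every sequence satisfying the standard sufficient decrease and relative error conditions has finite length and converges to a minimiser. This covers cyclic block proximal gradient methods whose metrics vary arbitrarily between suitable fixed bounds. Bounded descent sequences also have finite length for minima of finitely many convex functions and for DC programs with a polyhedral component. For concave minimisation over a polytope, including Least Trimmed Squares, we bound the length of the successive Boosted DC Algorithm with scaled projections in terms of the polytope and the condition number of the preconditioners alone. The length bounds are doubly exponential in $n$, and the exponent of the condition number cannot be improved.

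**Keywords:** Difference of Convex Functions Programming; Łojasiewicz Property; Variable Metric Methods; Convex Hull; Least Trimmed Squares

**Mathematics Subject Classification (2020):** 52A40; 62F35; 65K05; 90C25; 90C26

## 1. Introduction

"[T]he great watershed in optimization isn't between linearity and nonlinearity, but convexity and nonconvexity" [Rockafellar (1993)]. For the convergence of iterates, the known theory divides differently. One abstract theorem covers descent methods for all functions with the Łojasiewicz property, convex or not. Convexity alone has been treated method by method, usually with a metric that is fixed or settles quickly. In this paper, we prove the abstract theorem for convex functions on $\mathbb R^n$.

The following subsections describe the regression problem that prompted the question, review convergence proofs with and without the Łojasiewicz property, and summarise our results.

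### 1.1. Least Trimmed Squares and Preconditioned DC Programming

Least Trimmed Squares (LTS) minimises the sum of the $h$ smallest among $n$ squared residuals $r_i(\beta)^2$, where $\beta\in\mathbb R^p$ [cf. Rousseeuw (1984)]. Its objective can be written in two ways:
$$
F(\beta):=\min_{|S|=h}\sum_{i\in S}r_i(\beta)^2,\qquad f(z):=\min_\beta\sum_{i=1}^nz_i\,r_i(\beta)^2. \tag{1}
$$
Here the weights $z$ lie in the capped simplex $\Delta_h:=\{z\in[0,1]^n:\sum_iz_i=h\}$. The first function is a minimum of finitely many convex functions. The second is concave on a polytope [cf. Giloni and Padberg (2002)].

Thormann et al. (2026) minimise $f$ with the successive Boosted DC Algorithm (sBDCA). Their best numerical results use a preconditioner that changes at every iteration. Their convergence theorem uses the Łojasiewicz property and concerns the unpreconditioned method, so the preconditioner is eventually switched off. This raises a question: does convex or concave structure force convergence by itself, however the preconditioner varies between fixed bounds?

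### 1.2. Convergence with the Łojasiewicz Property

Attouch et al. (2013) isolated two conditions that many algorithms satisfy: sufficient decrease and a relative error bound on a subgradient. Under a continuity assumption, they showed that bounded sequences with these properties have finite length if the objective has the Kurdyka–Łojasiewicz (KL) property. Absil et al. (2005) had proved a related result for analytic functions and shown that smoothness is not enough. The same pattern underlies the analysis of DC algorithms [cf. Aragón Artacho et al. (2018); Niu (2026)] and block methods [cf. Bolte et al. (2014)].

Convex functions do not all belong to this class. Bolte et al. (2010) constructed a $C^2$ convex function on the plane without the KL property. Bolte and Pauwels (2022) showed that exact line search, exact block minimisation and Bregman descent can all fail to converge on smooth convex problems.

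### 1.3. Convergence without the Łojasiewicz Property

Two approaches are available for convex functions. The first shows that the distance to a minimiser almost decreases. For variable metrics, it requires a monotonicity or summability condition on their changes [cf. Combettes and Vũ (2013); Bonettini and Prato (2015)]. For cyclic block gradient methods, the results known to us either concern function values [cf. Beck and Tetruashvili (2013)] or need further structure to obtain convergent iterates [cf. Luo and Tseng (1992)].

The second approach is closest to ours. Manselli and Pucci (1991) bounded the length of steepest descent curves through the mean width of convex hulls. Daniilidis et al. (2015) extended this to self-contracted curves, which never move away from any of their later points. Further results cover any fixed norm [cf. Stepanov and Teplitskaya (2017)] and the Euclidean proximal gradient method [cf. Böhm and Daniilidis (2022)]. Daniilidis et al. (2019) allow a small, dimension-dependent relaxation of self-contractedness and obtain stronger results in the plane. A changing preconditioner can destroy self-contractedness. We retain the idea of following the support function of a growing convex hull, but prove an inequality that holds for every sequence.

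### 1.4. Paper Contributions & Outline

Section 2 proves the convex hull inequality and states its optimality. Section 3 contains the main consequence: for a closed convex function on $\mathbb R^n$ with a minimiser, the two conditions of Attouch et al. (2013) imply finite length and convergence to a minimiser. Neither the KL property nor boundedness is assumed. To the best of our knowledge, both results are new. Section 3 also proves finite length of bounded descent sequences for objectives with finitely many convex or concave pieces.

Section 4 applies these results to both functions in (1). There, each subproblem is solved in the metric of the preconditioner. Algorithm 2 of Thormann et al. (2026) combines a scaled gradient with a Euclidean projection and is not covered. Section 5 treats standard methods of convex optimisation, and Section 6 concludes. Appendix A constructs the extremal examples.

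## 2. A Length Inequality for Convex Hulls

In this section, we show that a long path in a bounded region can spend only a small fraction of its length enlarging its convex hull. All norms are Euclidean, and
$$
\alpha:=2^{1-n},\qquad C_n:=3600\,n^{5/2}.
$$

**Definition 2.1 (Hull Growth).** For a sequence $X=(x_0,\dots,x_T)$ in $\mathbb R^n$, let
$$
\eta_k:=\operatorname{dist}\bigl(x_k,\operatorname{conv}\{x_0,\dots,x_{k-1}\}\bigr),\qquad 1\le k\le T.
$$
The *length*, *diameter* and *hull growth* of $X$ are
$$
L:=\sum_{k=1}^T\|x_k-x_{k-1}\|,\qquad D:=\max_{i,j}\|x_i-x_j\|,\qquad H(X):=\sum_{k=1}^T\eta_k.
$$

Let $\sigma_k(u):=\max_{i\le k}\langle u,x_i\rangle$ be the support function of the hull at time $k$. Every unit vector $u$ satisfies
$$
\sigma_k(u)-\sigma_{k-1}(u)\le\eta_k. \tag{2}
$$
If $\eta_k>0$, projecting $x_k$ onto the previous hull gives a unit vector $u_k$ with
$$
\langle u_k,x_k\rangle-\sigma_{k-1}(u_k)=\eta_k. \tag{3}
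$$

While the directions $u_k$ stay close to one another, the quantities $\eta_k$ almost telescope. When the direction turns, concavity spreads the accumulated growth over an arc of directions, which a random hyperplane can detect. The next result makes this precise.

**Proposition 2.1 (Dimension Reduction).** *Let $n\ge2$, let $w$ be uniform on the unit sphere, and let $X^w$ be the orthogonal projection of $X$ onto $w^\perp$. For every $\varepsilon>0$,*
$$
H(X)\le 2nD+4n\varepsilon L+\frac{64\pi n^{3/2}}{\varepsilon}\,\mathbb E\,H(X^w).
$$

**Proof.** Every unit vector has a coordinate of modulus at least $n^{-1/2}$. Group the indices with $\eta_k>0$ by the position and sign of one such coordinate of $u_k$. There are at most $2n$ groups, and within a group
$$
\|u_j+u_k\|\ge2n^{-1/2}. \tag{4}
$$

Fix one group and divide it into consecutive runs. A run starts at an index $a$. The next run starts at the first later index $b$ of the group with $\|u_b-u_a\|>\varepsilon$. For the last run, put $b:=T$. For each run, define
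$$
\ell:=\sum_{k=a+1}^b\|x_k-x_{k-1}\|,\qquad \Gamma:=\sigma_b(u_a)-\sigma_{a-1}(u_a)>0.
$$

*Telescoping within a run.* If $j<k$ are successive indices of the run, then (3) gives
$$
\eta_k\le\langle u_k,x_k-x_j\rangle\le\langle u_a,x_k-x_j\rangle+\varepsilon\|x_k-x_j\|.
$$
Adding these inequalities to (3) for the index $a$ yields
$$
\sum_{k\text{ in the run}}\eta_k\le\Gamma+\varepsilon\ell. \tag{5}
$$
For the last run, we use $\Gamma\le D$.

*Growth on an arc.* Consider any other run, and suppose that $\Gamma\ge\varepsilon\ell$. Write $u:=u_a$ and $v:=u_b$. Let $z$ maximise $\langle u,\cdot\rangle$ over $x_a,\dots,x_b$, and set
$$
G(e):=\langle e,z\rangle-\sigma_{a-1}(e).
$$
The function $G$ is concave and positively homogeneous, and $G(u)=\Gamma$. Since $\langle v,x_b\rangle\ge\sigma_{a-1}(v)$ and $\langle u,z-x_b\rangle\ge0$,
$$
G(v)\ge\langle v,z-x_b\rangle\ge\langle v-u,z-x_b\rangle\ge-\|v-u\|\,\ell.
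$$

Let $\theta$ be the angle between $u$ and $v$. Then $\theta\ge2\sin(\theta/2)=\|v-u\|>\varepsilon$, and (4) gives $\cos(\theta/2)\ge n^{-1/2}$. Put $t_0:=\varepsilon/(4\sqrt n)<\theta/2$, and consider the arc of unit vectors
$$
e(t):=\frac{\sin(\theta-t)\,u+\sin(t)\,v}{\sin\theta},\qquad0\le t\le t_0.
$$
On this arc, $\sin(\theta-t)\ge\min\{\sin\theta,\sin(\theta/2)\}\ge\frac12\sin\theta$. Concavity and homogeneity therefore imply
$$
G(e(t))\ge\frac\Gamma2-\frac{\ell\sin t}{\cos(\theta/2)}\ge\frac\Gamma2-\frac{\varepsilon\ell}4\ge\frac\Gamma4.
$$

*Projection.* The hyperplane $w^\perp$ separates $e(0)$ from $e(t_0)$ with probability $t_0/\pi$. In that event it contains a vector $e$ of the arc, on which the support functions of $X$ and $X^w$ agree. Write $\eta_k^w$ for the distances associated with $X^w$. By (2),
$$
\sum_{k=a}^b\eta_k^w\ge\sigma_b(e)-\sigma_{a-1}(e)\ge G(e)\ge\frac\Gamma4.
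$$
Thus, whether or not $\Gamma\ge\varepsilon\ell$, every run except the last satisfies
$$
\Gamma\le\varepsilon\ell+\frac{16\pi\sqrt n}{\varepsilon}\,\mathbb E\sum_{k=a}^b\eta_k^w.
$$

The lengths $\ell$ sum to at most $L$, and each index lies in at most two intervals $[a,b]$. By (5), the group contributes at most $D+2\varepsilon L+32\pi\sqrt n\,\varepsilon^{-1}\mathbb EH(X^w)$. Summing over the groups completes the proof. ∎

**Theorem 2.1 (Convex Hull Inequality).** *Every finite sequence in $\mathbb R^n$ satisfies*
$$
H(X)\le C_n\,L^{1-\alpha}D^{\alpha}.
$$

**Proof.** We may assume $D>0$. For $n=1$, we have $H(X)=D$. Let $n\ge2$. Projection increases neither length nor diameter, so by induction
$$
H(X^w)\le B:=C_{n-1}L^{1-2\alpha}D^{2\alpha}.
$$
Minimising over $\varepsilon$ in Proposition 2.1 and using $D\le L$ gives
$$
H(X)\le2nD+32\sqrt\pi\,n^{5/4}\sqrt{LB}\le\bigl(2n+3420\,n^{5/2}\bigr)L^{1-\alpha}D^\alpha\le C_nL^{1-\alpha}D^\alpha.
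$$
∎

Because Theorem 2.1 assumes nothing about the sequence, it also applies to subsequences and their reversals.

**Corollary 2.1.** *Divide some of the indices of $X$ into at most $N$ classes, each labelled backward or forward. For $k$ in a backward (forward) class, let $\hat\eta_k$ be the distance of $x_k$ from the convex hull of the earlier (later) points of its class. If there are no such points, call $k$ exceptional and put $\hat\eta_k:=0$. Then at most $N$ indices are exceptional, and*
$$
\sum_k\hat\eta_k\le NC_nL^{1-\alpha}D^\alpha.
$$

**Proof.** Apply Theorem 2.1 to each class, in reverse order for forward classes. ∎

The following result is proved in Appendix A.

**Theorem 2.2 (Optimality of the Exponent).** *For every $n\ge2$ and rational $\varepsilon\in(0,1]$, there is a non-constant finite sequence in $\mathbb R^n$ with*
$$
\eta_k\ge\frac{\varepsilon}{12n^{3/2}}\|x_k-x_{k-1}\|\quad\text{for all }k,\qquad L\ge\frac{\varepsilon^{-2^{n-1}}}{10n}\,D.
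$$
*Hence Theorem 2.1 fails for every larger exponent $\alpha$, whatever constant replaces $C_n$.*

## 3. Descent Sequences without the Łojasiewicz Property

We now turn to optimisation. The first definition describes convex and concave pieces through the one inequality that the proof needs.

**Definition 3.1 (Cells and Slopes).** Let $\phi:\mathbb R^n\to\mathbb R\cup\{+\infty\}$. Fix $N$ subsets of its domain, called *cells*, each labelled convex or concave. A vector $g$ is a *slope* at a point $x$ of a cell $A$ labelled convex if
$$
\phi(y)\ge\phi(x)+\langle g,y-x\rangle\quad\text{for all }y\in A.
$$
For a cell labelled concave, the inequality is reversed.

The cells need not be convex sets. There are three main examples.

1. If $\phi$ is convex, its domain is a single cell labelled convex, and the slopes are its subgradients.
2. If $\phi=\min_{i\le N}\phi_i$ with convex $\phi_i$, take the cells $\{\phi=\phi_i<\infty\}$, labelled convex. Every subgradient of an active $\phi_i$ is a slope.
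3. Let $\phi=\phi_1-\phi_2$ with $\phi_1$ proper convex and $\phi_2$ finite convex, and let one component $\phi_j$ be polyhedral. As $\xi$ varies, there are only finitely many sets $\{y\in\operatorname{dom}\phi:\xi\in\partial\phi_j(y)\}$, and $\phi_j$ is affine with slope $\xi$ on each. Label them concave if $j=1$ and convex if $j=2$. Then every element of $\partial\phi_1(x)-\partial\phi_2(x)$ is a slope.

**Definition 3.2 (Descent Sequence).** Let $(x_k)_{k\ge0}$ lie in the domain of $\phi$, and put $\delta_k:=\|x_{k+1}-x_k\|$. It is a *descent sequence* with constants $0<a\le b$ if the following conditions hold.

- **(H1)** For every $k\ge0$, we have $\phi(x_{k+1})\le\phi(x_k)-a\delta_k^2$.
- **(H2)** For every $k\ge1$, some cell containing $x_k$ has a slope $g_k$ at $x_k$ with $\|g_k\|\le b(\delta_{k-1}+\delta_k)$.

For convex $\phi$, these are the sufficient decrease and relative error conditions of Attouch et al. (2013), with the second one slightly weakened.

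**Theorem 3.1 (Finite Length).** *Every descent sequence has the following properties.*

(i) *For every $T$, the length and diameter of $(x_0,\dots,x_T)$ satisfy*
$$
L\le\bigl(8NC_n\,b/a\bigr)^{2^{n-1}}D.
$$
*In particular, a bounded descent sequence has finite length and converges.*

(ii) *Let $\phi$ be proper, closed and convex, let it have a minimiser, and let $g_k\in\partial\phi(x_k)$. Then the sequence is bounded, has finite length and converges to a minimiser.*

**Proof.** (i) Classify the indices $1,\dots,T-1$ by their cells in (H2). Classes of concave cells are backward, and classes of convex cells are forward.

Assign an index $\iota(k)$ to each step $k\in\{0,\dots,T-2\}$ as follows. If the cell of $x_{k+1}$ is concave, put $\iota(k):=k+1$. Otherwise, let $\iota(k)$ be the largest index in $\{1,\dots,k\}$ with a convex cell. This map is injective and is undefined for at most one step.

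Suppose that $i=\iota(k)$ is defined and not exceptional. In the concave case, every earlier index $j$ of its class satisfies $j\le k$. By (H1),
$$
\langle g_i,x_j-x_i\rangle\ge\phi(x_j)-\phi(x_i)\ge a\delta_k^2.
$$
In the convex case, every later index $j$ of its class satisfies $j\ge k+1$, so
$$
\langle g_i,x_i-x_j\rangle\ge\phi(x_i)-\phi(x_j)\ge a\delta_k^2.
$$
Both bounds extend to convex combinations of the points $x_j$. Therefore,
$$
a\delta_k^2\le\|g_i\|\,\hat\eta_i\le b(\delta_{i-1}+\delta_i)\,\hat\eta_i. \tag{6}
$$

Inequality (6) covers all but at most $N+2$ of the $T$ steps, and each step has length at most $D$. If $L\le2(N+2)D$, the claim holds. Otherwise, the covered steps have total length at least $L/2$. The Cauchy–Schwarz inequality and Corollary 2.1 then give
$$
\frac{L^2}4\le\frac ba\cdot2L\cdot NC_nL^{1-\alpha}D^\alpha,
$$
which rearranges to the claim.

(ii) Translate so that $0$ is a minimiser. To prove boundedness, we rescale the iterates. Put
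$$
R_k:=\max\{1,\|x_0\|,\dots,\|x_k\|\},\qquad y_k:=x_k/R_k,\qquad s_k:=\delta_k/R_k.
$$
The points $y_k$ lie in the unit ball. Since $0\le R_{k+1}-R_k\le\delta_k$,
$$
\|y_{k+1}-y_k\|\le\frac{\delta_k}{R_{k+1}}+\|x_k\|\Bigl(\frac1{R_k}-\frac1{R_{k+1}}\Bigr)\le2s_k.
$$

For $1\le k<j$, the point $R_ky_j$ lies on the segment from $0$ to $x_j$. Hence $\phi(R_ky_j)\le\phi(x_j)\le\phi(x_{k+1})$, and the subgradient inequality gives
$$
R_k\langle g_k,y_k-y_j\rangle\ge a\delta_k^2.
$$
Fix $T$ and let $\hat\eta_k:=\operatorname{dist}(y_k,\operatorname{conv}\{y_{k+1},\dots,y_T\})$. Dividing by $R_k^2$ and using (H2), we obtain
$$
as_k^2\le b(s_{k-1}+s_k)\,\hat\eta_k,\qquad1\le k<T.
$$

Let $S:=\sum_{k=1}^{T-1}s_k$. The sequence $(y_T,\dots,y_1)$ has length at most $2S$ and diameter at most $2$. The Cauchy–Schwarz inequality and Theorem 2.1 yield
$$
S^2\le\frac ba\,(s_0+2S)\cdot2C_nS^{1-\alpha}.
$$
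Thus $S\le\max\{s_0,(6C_nb/a)^{2^{n-1}}\}$ for every $T$. Since $R_{k+1}\le(1+s_k)R_k$, the sequence $(x_k)$ is bounded.

By (i), it has finite length and a limit. Moreover, $g_k\to0$ by (H2), so $\phi(x_k)-\phi(0)\le\langle g_k,x_k\rangle\to0$. As $\phi$ is closed, the limit is a minimiser. ∎

## 4. Applications to DC Programming for Trimmed Regression

This section considers the sBDCA on a closed convex set $\Omega$. The first DC component at iteration $t$ is $\rho_t\langle Q_tz,z\rangle$, and no relation between successive matrices $Q_t$ is imposed. The vector $g_t$ is specified in each subsection.

> **Algorithm 1: sBDCA with Arbitrary Preconditioning**
>
> **Input:** $z_0\in\Omega$ and $\kappa\ge1$. For $t=0,1,\dots$:
>
> 1. Choose $\rho_t>0$ and a symmetric matrix with $I\preceq Q_t\preceq\kappa I$.
> 2. Set $y_t:=\arg\min_{z\in\Omega}\ \langle g_t,z-z_t\rangle+\rho_t\langle Q_t(z-z_t),z-z_t\rangle$.
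> 3. Set $d_t:=y_t-z_t$, and stop if $d_t=0$.
> 4. Choose $\lambda_t\ge0$ such that $z_{t+1}:=y_t+\lambda_td_t\in\Omega$.

Taking $\Omega=\Delta_h$, $Q_t=I$ and the largest feasible $\lambda_t$ gives the iteration in Algorithm 1 of Thormann et al. (2026).

### 4.1. Concave Minimisation over a Polytope

Let $f$ be concave on $\Omega$, and let $g_t$ be a supergradient, so that $f(z)\le f(z_t)+\langle g_t,z-z_t\rangle$ on $\Omega$. For the function $f$ in (1), the squared residuals of any weighted least squares fit at $z_t$ form such a vector, even if the weighted design is singular.

**Theorem 4.1 (Algorithmic Properties).** *Let $\Omega\subset\mathbb R^n$ be a polytope with $N$ non-empty faces. Then Algorithm 1 has the following properties.*

(i) *Every iteration satisfies $f(z_{t+1})\le f(z_t)-2\rho_t(1+\lambda_t)\|d_t\|^2$.*

(ii) *For all $f$, $\rho_t$, $Q_t$ and $\lambda_t$,*
$$
\sum_t\|z_{t+1}-z_t\|\le\bigl(2NC_n\sqrt\kappa\bigr)^{2^{n-1}}\operatorname{diam}\Omega.
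$$

(iii) *If $\sum_t1/\rho_t=\infty$, the algorithm stops after finitely many iterations at a point where $-g_t$ is normal to $\Omega$.*

(iv) *The exponent of $\kappa$ in (ii) is optimal. For $n\ge2$, $\Omega=[0,1]^n$ and $\kappa\ge576n^3$, some concave piecewise linear $f$ admits a run with $\lambda_t=0$ whose length is at least*
$$
\frac1{10n}\Bigl(\frac{\sqrt\kappa}{48n^{3/2}}\Bigr)^{2^{n-1}}.
$$

**Proof.** (i) By optimality, $\nu_t:=-g_t-2\rho_tQ_td_t$ is normal to $\Omega$ at $y_t$. In particular, $\langle\nu_t,d_t\rangle\ge0$, so $\langle g_t,d_t\rangle\le-2\rho_t\|d_t\|^2$. Now apply the supergradient inequality to $z_{t+1}=z_t+(1+\lambda_t)d_t$.

(ii) Classify each iterate by the smallest face containing it, and label all classes backward. Let $E$ be the face on which $\langle\nu_t,\cdot\rangle$ is maximal. It contains $y_t$. It also contains $z_{t+1}$, because $\langle\nu_t,z_{t+1}-y_t\rangle=\lambda_t\langle\nu_t,d_t\rangle\ge0$.

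Every $s\le t$ in the class of $t+1$ therefore has $z_s\in E$, and hence $\langle\nu_t,z_s-z_t\rangle\ge0$. It follows that
$$
0\le f(z_s)-f(z_t)\le\langle g_t,z_s-z_t\rangle\le2\rho_t\langle Q_td_t,z_t-z_s\rangle. \tag{7}
$$
Thus $\langle Q_td_t,z_{t+1}-z_s\rangle\ge(1+\lambda_t)\langle Q_td_t,d_t\rangle$. Since $\|Q_td_t\|\|d_t\|\le\sqrt\kappa\,\langle Q_td_t,d_t\rangle$, we obtain
$$
\hat\eta_{t+1}\ge\|z_{t+1}-z_t\|/\sqrt\kappa
$$
unless $t+1$ is exceptional. For any initial part of the run, Corollary 2.1 now gives
$$
L\le ND+\sqrt\kappa\,NC_nL^{1-\alpha}D^\alpha\le2\sqrt\kappa\,NC_nL^{1-\alpha}D^\alpha.
$$
This proves (ii).

(iii) Suppose that the algorithm never stops. Choose $t_0$ so that every class that ever occurs has occurred before $t_0$. By (i), $\gamma:=f(z_{t_0-1})-f(z_{t_0})>0$. For $t\ge t_0$, apply (7) with some $s<t_0$. This gives $\gamma\le2\rho_t\kappa\|d_t\|\operatorname{diam}\Omega$. Hence $\sum_t\|d_t\|=\infty$, contradicting (ii). At termination, $\nu_t=-g_t$.

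(iv) See Appendix A. ∎

For LTS, we have $N\le3^n$ and $\operatorname{diam}\Delta_h\le\sqrt n$. The stopping rule $\|d_t\|\le\varepsilon$ is therefore met within $1+K/\varepsilon$ iterations, where $K$ depends only on $n$ and $\kappa$. The bound is very large, but it is independent of the data and of the parameters $\rho_t$.

### 4.2. Trimming with General Convex Losses

We next work in the coefficient space. Replace the squared residuals by convex losses $\ell_i:\mathbb R^p\to\mathbb R$, and put $F_S:=\sum_{i\in S}\ell_i$ and $F:=\min_{|S|=h}F_S$. Such an objective need not have the KL property.

**Theorem 4.2.** *Let every $F_S$ have an $M$-Lipschitz gradient, where $M>0$. Run Algorithm 1 on $\Omega=\mathbb R^p$ with $g_t=\nabla F_{S_t}(z_t)$, where $F_{S_t}(z_t)=F(z_t)$. Suppose that $M/2\le\rho_t\le\rho_{\max}$ and that, for a fixed $\gamma>0$,*
$$
F(y_t+\lambda_td_t)\le F(y_t)-\gamma\lambda_t^2\|d_t\|^2.
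$$
*If the iterates are bounded, they have finite length. Their limit $\beta^*$ minimises some $F_S$ with $F_S(\beta^*)=F(\beta^*)$.*

**Proof.** We have $g_t=-2\rho_tQ_td_t$, so the claim is immediate if the algorithm stops. Otherwise, the Lipschitz bound gives
$$
F(y_t)\le F_{S_t}(y_t)\le F(z_t)-\tfrac M2\|d_t\|^2.
$$
Since $(1+\lambda_t)^2\le2(1+\lambda_t^2)$, condition (H1) holds with $a=\min\{M/2,\gamma\}/2$. Condition (H2) holds for the cells $\{F=F_S\}$ with $b=2\kappa\rho_{\max}$. Theorem 3.1(i) gives finite length, and hence $g_t\to0$. Some subset $S$ occurs infinitely often among the $S_t$. Passing to the limit along these iterations yields $F_S(\beta^*)=F(\beta^*)$ and $\nabla F_S(\beta^*)=0$. ∎

## 5. Applications to Convex Optimisation

Theorem 3.1(ii) also applies to methods that are widely used outside robust regression. Split $x\in\mathbb R^n$ into $m$ blocks, and let
$$
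\phi(x)=\psi(x)+\sum_{i=1}^m\chi_i(x^{(i)}).
$$
Here each $\chi_i$ is proper, closed and convex, and $\psi$ is convex with an $M$-Lipschitz gradient. Let $M_i$ be a Lipschitz constant of $\nabla_i\psi$ with respect to block $i$.

**Corollary 5.1.** *Suppose that $\phi$ has a minimiser. From any starting point in its domain, each of the following methods generates a sequence of finite length that converges to a minimiser.*

(i) *Block proximal gradient method. In every sweep, update each block once, in any order, by*
$$
x^{(i)}\leftarrow\arg\min_v\ \chi_i(v)+\langle\nabla_i\psi(x),v-x^{(i)}\rangle+\tfrac12\langle Q(v-x^{(i)}),v-x^{(i)}\rangle.
$$
*The symmetric matrix $Q$ may change arbitrarily between updates, subject to $(M_i/2+\gamma)I\preceq Q\preceq\Lambda I$ with fixed $\gamma,\Lambda>0$.*

(ii) *Gradient method with relative errors. For $\phi=\psi$, set $x_{k+1}=x_k-\tau v_k$, where*
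$$
\|v_k-\nabla\psi(x_k)\|\le\omega\|\nabla\psi(x_k)\|,\qquad0\le\omega<1,\qquad0<\tau<\frac2{M(1+\omega)}.
$$

**Proof.** (i) Let $x_k$ be the point after $k$ sweeps. If block $i$ is changed by $d_i$ at the intermediate point $\tilde x$, then
$$
-\nabla_i\psi(\tilde x)-Qd_i\in\partial\chi_i\bigl(x_{k+1}^{(i)}\bigr).
$$
The subgradient inequality and the Lipschitz bound show that this update decreases $\phi$ by at least $\langle Qd_i,d_i\rangle-\frac{M_i}2\|d_i\|^2\ge\gamma\|d_i\|^2$. Summing over the blocks gives (H1).

The vector with blocks $\nabla_i\psi(x_{k+1})-\nabla_i\psi(\tilde x)-Qd_i$ lies in $\partial\phi(x_{k+1})$. Its norm is at most $(\sqrt m\,M+\Lambda)\delta_k$, which gives (H2).

(ii) Put $g:=\nabla\psi(x_k)$. Then $(1-\omega)\|g\|\le\|v_k\|\le(1+\omega)\|g\|$, and the first inequality gives (H2). Moreover,
$$
2\langle g,v_k\rangle\ge\|v_k\|^2+(1-\omega^2)\|g\|^2\ge\frac{2\|v_k\|^2}{1+\omega}.
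$$
Hence (H1) holds with $a=1/(\tau(1+\omega))-M/2>0$.

In both cases, Theorem 3.1(ii) applies. ∎

For $m=1$, part (i) is the variable metric forward–backward method with no summability condition. For scalar blocks and $Q=M_i>0$, it is cyclic coordinate gradient descent with its standard step sizes.

## 6. Conclusions

We proved an inequality between the growth of the convex hull of a sequence, its length and its diameter, with an optimal exponent in every dimension. It shows that sufficient decrease and a relative error bound imply finite length for every closed convex function on $\mathbb R^n$ with a minimiser. For bounded sequences, the same holds for polyhedral DC programs and trimmed convex losses. On a polytope, the sBDCA with scaled projections satisfies one length bound for all concave objectives.

These results give no rate for the distance to the limit. For the nonconvex problems, they also say nothing about global optimality or statistical robustness.

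Several questions remain. Our constants are far larger than those known for self-contracted curves, so a singly exponential bound may hold in Theorem 4.1 when $Q_t=I$. The correct dependence on the number of cells is unknown. It is also open whether a similar bound holds for a safeguarded method that combines scaled gradients with Euclidean projections.

## Appendix A. Extremal Sequences

This appendix proves Theorem 2.2 and Theorem 4.1(iv). We first construct a planar walk that enlarges its hull at a rate of order $a$ while drifting at a rate of at most $a^2$. We then combine $n-1$ such walks on separated scales.

**A planar walk.** Let $a\in(0,1]$, and let $M$ and $aM$ be positive integers. Starting at $t_0=0$, the walk $t_k$ repeats the following pattern: $M$ moves of $+1$, then $aM$ pauses, then $M$ moves of $-1$, then $aM$ pauses. Let $P_k$ count the pauses among the first $k$ steps, and let $o_k\in\{\pm1\}$ be the direction of the last move among them. Define
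$$
Y_k:=aP_k-\frac{t_k^2}M,\qquad s_k:=\frac{2t_k}M+ao_k,\qquad a':=\frac{a^2}{1+a}.
$$
Then $|s_k|\le3$ and $|Y_k-a'k|\le2M$. For $i<k$, put
$$
E(k,i):=Y_k-Y_i+s_k(t_k-t_i)=a(P_k-P_i)+ao_k(t_k-t_i)+\frac{(t_k-t_i)^2}M.
$$

If none of the steps $i+1,\dots,k$ moves in direction $-o_k$, the first two terms on the right sum to $a(k-i)$. Otherwise, these steps contain a complete block of pauses, and $E(k,i)\ge a^2M-a^2M/4$. Therefore,
$$
E(k,i)\ge\min\{a(k-i),\,a^2M/2\},\qquad E(k,i)\ge a'(k-i)-7M. \tag{8}
$$
Moreover, $E(k,k-1)\le a+1/M$.

**Proof of Theorem 2.2.** Put $a_1:=\varepsilon$ and $a_{j+1}:=a_j^2/(1+a_j)$, so that $a_n\le\varepsilon^{2^{n-1}}$. Choose increasing integers $M_1,\dots,M_{n-1}$ such that $a_jM_j$ is an integer,
$$
M_j>n/\varepsilon,\qquad a_j^2M_j/2\ge2+7\sum_{l<j}M_l.
$$
A superscript $j$ refers to the walk with parameters $(a_j,M_j)$. Define
$$
y_k:=a_1k+\sum_{j=1}^{n-1}(Y_k^j-a_jk),\qquad x_k:=(t_k^1,\dots,t_k^{n-1},y_k),\qquad v_k:=(s_k^1,\dots,s_k^{n-1},1).
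$$

Fix $i<k$ and write $m:=k-i$. Set $G_0:=a_1m$ and $G_j:=G_{j-1}+E^j(k,i)-a_jm$. Then $G_{n-1}=\langle v_k,x_k-x_i\rangle$. The second bound in (8) gives, by induction,
$$
G_j\ge a_{j+1}m-7\sum_{l\le j}M_l.
$$
By the first bound in (8), either $G_j\ge G_{j-1}$, or $E^j(k,i)\ge a_j^2M_j/2$. In the latter case, $G_j\ge2$ by the choice of $M_j$. Hence $G_{n-1}\ge\varepsilon\min\{m,2\}$. For $m=1$, we also have $G_{n-1}\le\varepsilon+\sum_j1/M_j<2\varepsilon$. Consequently,
$$
\langle v_k,x_k-x_i\rangle\ge\varepsilon\quad(i<k),\qquad\langle v_k,x_{k-1}-x_i\rangle>0\quad(i<k-1). \tag{9}
$$
Since $\|v_k\|\le3\sqrt n$ and $\|x_k-x_{k-1}\|\le4n$, the stated bound on $\eta_k$ follows.

Let $M:=M_{n-1}$, and stop at $T:=\lceil M/a_n\rceil$. The identity
$$
y_k=a_nk+\sum_{j=1}^{n-1}(Y_k^j-a_{j+1}k)
$$
shows that $D\le5nM$. The first walk moves in at least half of the steps, so $L\ge T/2$. Thus $L/D\ge1/(10na_n)$, as required.

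Finally, $H(X)/L\ge\varepsilon/(12n^{3/2})$, whereas $D/L\le10n\varepsilon^{2^{n-1}}$. Letting $\varepsilon\to0$ excludes every exponent larger than $2^{1-n}$. ∎

**Proof of Theorem 4.1(iv).** Choose a rational $\varepsilon\le1$ between $24n^{3/2}/\sqrt\kappa$ and $48n^{3/2}/\sqrt\kappa$. Rescale the sequence above to diameter one and translate it into $[0,1]^n$. Define
$$
f(z):=\min_{1\le k\le T}A_k(z),\qquad A_k(z):=c_k-\mu_k\langle v_k,z-x_{k-1}\rangle.
$$
Choose the constants in order of $k$. First take $c_k<A_j(x_{k-1})$ for all $j<k$. Then take $\mu_k>0$ so large that $A_k(x_{j-1})>c_j$ for all $j<k$, which is possible by (9). The piece $A_k$ is now active at $x_{k-1}$, so $-\mu_kv_k$ is a supergradient there.

Let $u$ and $e$ be the unit vectors along $v_k$ and $x_k-x_{k-1}$. Then $c:=\langle u,e\rangle\ge\varepsilon/(12n^{3/2})$. The matrix $I+uu^\top-ee^\top$ maps $e$ to $cu$, and its extreme eigenvalues are $1\pm\sqrt{1-c^2}$. Its condition number is therefore at most $4/c^2\le\kappa$.

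Divide this matrix by its smallest eigenvalue to obtain $Q_{k-1}$, and choose $\rho_{k-1}>0$ with
$$
2\rho_{k-1}Q_{k-1}(x_k-x_{k-1})=\mu_kv_k.
$$
With $\lambda_{k-1}=0$, Algorithm 1 moves from $x_{k-1}$ to $x_k$. The length bound of Theorem 2.2 completes the proof. ∎
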